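# The Exact Worst Case of the Modified Piyavskii Algorithm, and the Optimal Deterministic Factor for Certifying an ε-Optimal Point

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The modified Piyavskii algorithm maximizes, within ε, a continuous univariate function $f$ for which $f+Mx^2/2$ is convex. Let $n_C$ be the number of evaluations it needs to bring its upper bound within ε of the maximum, $n_B$ the number it makes before stopping, and $n_{ref}$ the number used by the reference algorithm. Ellaia, Es-Sadek and Kasbioui stated that $n_C\le 2n_{ref}+1$ and deduced that $n_B\le 4n_{ref}+1$. We show that the first inequality is false. We prove that $n_C\le 3n_{ref}$ and $n_B\le 4n_{ref}-1$, and that both bounds are attained for every value of $n_{ref}$. For each fixed $C^2$ function with $f''>-M$ at its global maximizers, and each $\eta>0$, we prove that $n_B\le(2+\eta)n_{ref}+C$ with $C$ independent of ε. We also give an algorithm that needs at most $3n_{ref}+1$ evaluations whenever its starting point is ε-optimal, a case in which the modified Piyavskii algorithm may need $4n_{ref}-2$. No deterministic algorithm that is correct on the whole class has a factor below 3, even in that case.

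**Keywords:** Global Optimization; Piyavskii's Algorithm; Reference Cover; Competitive Analysis

## 1. Introduction

Let $M>0$, and let $\mathcal F$ be the class of continuous functions $f$ on $[a,b]$ such that $f(x)+Mx^2/2$ is convex. A $C^2$ function belongs to $\mathcal F$ exactly when $f''\ge -M$. Write $f^*=\max f$. Given $\varepsilon>0$, we study the following problem.

(P) Using values of $f\in\mathcal F$ only, find a point $x_{opt}$ that is guaranteed to be *ε-optimal*, that is, $f(x_{opt})\ge f^*-\varepsilon$.

For Lipschitz functions, Piyavskii [1] and Shubert [2] solve the analogous problem by repeatedly evaluating $f$ at the highest point of an upper bound. Evtushenko [3] covers the interval from left to right. Brent [4] and Breiman and Cutler [5] use parabolic bounds derived from the second derivative. Danilin [6] compares Piyavskii's algorithm with a best possible cover, and Hansen, Jaumard and Lu [7] obtain the sharp bounds $2n_{ref}+1$ and $4n_{ref}+1$ in the Lipschitz case. Bachoc, Cesari and Gerchinovitz [8] and Zhao [9] give instance-dependent bounds for Lipschitz functions of several variables. Gokcesu and Gokcesu [10] study the cumulative regret of the parabolic variant. For the class $\mathcal F$, the closest work is that of Ellaia, Es-Sadek and Kasbioui [11]. They state that the parabolic variant, called the modified Piyavskii algorithm, satisfies

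$$n_C\le 2n_{ref}+1,\qquad n_B\le 4n_{ref}+1,$$

the second inequality being derived from the first. We know of no later improvement of these bounds.

Our main result is that the exact worst cases are

$$n_C=3n_{ref},\qquad n_B=4n_{ref}-1$$

for every value of $n_{ref}$ (Theorems 1 and 2). Thus the first inequality of [11] fails, while the second is improved to its best possible form by an independent proof.

We then lower the factor 4 in two settings. For a fixed $C^2$ function with $f''>-M$ at its global maximizers, any factor above 2 is valid, up to an additive constant independent of ε (Theorem 3). For any $f\in\mathcal F$ with an ε-optimal starting point, a new algorithm has factor 3 (Theorem 4), and this factor is optimal among deterministic algorithms (Theorem 5). Without such a starting point, our results place the best deterministic factor between 3 and 4, and we do not determine it.

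## 2. Upper Bounding Parabolas

After rescaling $x$, we assume throughout that $M=2$. We put $\sigma=\sqrt\varepsilon$. For $a\le u<v\le b$, let

$$\Phi_{uv}(x)=\frac{(v-x)f(u)+(x-u)f(v)}{v-u}+(x-u)(v-x).$$

We call $h(u,v)=\max_{[u,v]}\Phi_{uv}$ the *height* of $[u,v]$. For $\lambda\ge f(x)$, let $r_\lambda(x)=\sqrt{\lambda-f(x)}$. The following facts are standard; compare [4,11].

**Proposition 1.** *Let $f\in\mathcal F$ and $h=h(u,v)$.*

1. *We have $f\le\Phi_{uv}$ on $[u,v]$, and every subinterval of $[u,v]$ has height at most $h$.*
2. *If $h>\max(f(u),f(v))$, then $\Phi_{uv}$ is largest at the interior point*
$$c=\frac{u+v}2+\frac{f(v)-f(u)}{2(v-u)},$$
*called the apex, and*
$$c-u=r_h(u),\qquad v-c=r_h(v).\tag{1}$$
3. *For $\lambda\ge\max(f(u),f(v))$, we have $h\le\lambda$ if and only if $v-u\le r_\lambda(u)+r_\lambda(v)$.*

**Proof.** The function $\Phi_{uv}+x^2$ is the chord of the convex function $f+x^2$, which gives 1). In case 2) the maximum is interior, so $\Phi_{uv}=h-(x-c)^2$, which gives (1).

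If $h>\lambda$, then (1) yields $v-u>r_\lambda(u)+r_\lambda(v)$. Conversely, under this inequality choose $p$ with $u+r_\lambda(u)<p<v-r_\lambda(v)$. The affine function $\Phi_{uv}-\lambda+(x-p)^2$ is positive at $u$ and $v$, hence at $p$. Therefore $h>\lambda$. ∎

## 3. The Algorithm and the Reference Cover

### 3.1. Modified Piyavskii Algorithm

A *gap* is an interval between two consecutive evaluation points. The best value found so far is denoted by $f_{opt}$.

**Initialization.** Evaluate $f$ at $a$ and $b$.

**Current step.**

- Select a gap of largest height $h$, breaking ties arbitrarily.
- If $h\le f_{opt}+\varepsilon$, stop.
- Otherwise evaluate $f$ at its apex. This *splits* the gap into two *children*.

We denote by $n_B$ the total number of evaluations, and by $n_C$ the number made when the largest height is first at most $f^*+\varepsilon$. As in [11], both counts include $a$ and $b$.

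The largest height never increases. Whenever a gap is split, its height satisfies

$$h\ge f^*,\qquad h>f_{opt}+\varepsilon.\tag{2}$$

By (1), both children are then longer than $\sigma$, so the algorithm terminates.

### 3.2. Reference Cover

Put $L=f^*+\varepsilon$ and $r=r_L$. The reference algorithm of [11] knows $f^*$ and covers $[a,b]$ by intervals $[y-r(y),y+r(y)]$ with $y\in[a,b]$. We denote by $n_{ref}$ the least number of such intervals. Counting the end points as well would add at most 2 to $n_{ref}$, which affects neither our upper bounds nor any leading constant.

**Proposition 2.** *The number $n_{ref}$ is the least $n$ for which there is a set $P=\{a=p_0<\dots<p_n=b\}$ with*

$$f\le L-d^2\ \text{ on }[a,b],\qquad d(x)=\operatorname{dist}(x,P).\tag{3}$$

**Proof.** If (3) holds, the $n$ midpoints of the intervals $[p_{j-1},p_j]$ give a cover.

Conversely, a minimum cover yields a partition into at most $n_{ref}$ intervals $[p_{j-1},p_j]\subset[y_j-r(y_j),y_j+r(y_j)]$. For $p\in\{p_{j-1},p_j\}$, the function $L-f(x)-(x-p)^2$ is concave and nonnegative at $p$ and $y_j$. It is therefore nonnegative between them. Every point of $[p_{j-1},p_j]$ lies between $y_j$ and one of the two ends, so (3) holds. ∎

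The *zone* of $p\in P$ is the interval $\{x\in[a,b]:d(x)=|x-p|\}$. Consecutive zones meet at the $n$ *midpoints* of $P$. We shall use two consequences of (3).

First, every subinterval of a zone has height at most $L$, by Proposition 1.3 and the triangle inequality.

Second, if $\lambda\ge f^*$ and $\lambda\ge f(x)+\varepsilon$, then

$$r_\lambda(x)\ge\sigma,\qquad r_\lambda(x)>d(x)-\sigma/2.\tag{4}$$

Indeed, $(r_\lambda(x)+\sigma/2)^2>r_\lambda(x)^2+\varepsilon\ge r(x)^2\ge d(x)^2$.

## 4. Exact Efficiency of the Modified Piyavskii Algorithm

Fix $P$ satisfying (3) with $n=n_{ref}$. We call the apex of a split gap a *branching point* if at least one of the two children is split later.

**Proposition 3.** *Every zone contains at most two branching points. The zones of $a$ and $b$ contain none.*

**Proof.** Let $E$ be the zone of $p$, and let $c\in E$ be a branching point that splits $[u,v]$. Let $H$ be the height of a child that is split later, and put $R=r_H$. By (2), the inequalities (4) hold for $R$ at $u$, $c$ and $v$. Applying (1) to this child gives

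$$c-u=R(u)+R(c)\quad\text{or}\quad v-c=R(c)+R(v).\tag{5}$$

Applying (1) to $[u,v]$ gives

$$(c-u)^2-R(u)^2=(v-c)^2-R(v)^2=h(u,v)-H\ge0.\tag{6}$$

We establish three facts.

1) *We have $u<p-\sigma/2$ and $v>p+\sigma/2$.* Suppose that $u\ge p-\sigma/2$. Then $R(c)>c-p-\sigma/2\ge c-u-\sigma$, so

$$c-u<R(c)+\sigma\le R(c)+R(u).$$

By (6),

$$(v-c)^2-R(v)^2<(R(c)+\sigma)^2-\sigma^2\le R(c)^2+2R(c)R(v).$$

Hence $v-c<R(c)+R(v)$, and (5) fails. The claim for $v$ is symmetric.

2) *If $u\in E$, then $c>p-\sigma/2$. If $v\in E$, then $c<p+\sigma/2$.* For $u\in E$, (6) and (4) give $c-u\ge R(u)>p-u-\sigma/2$. The other claim is symmetric.

3) *The points $u$ and $v$ are not both in $E$.* Otherwise $|c-p|<\sigma/2$ by 2), so

$$R(u)+R(c)>p-u+\sigma/2>c-u.$$

Likewise $R(c)+R(v)>v-c$, which contradicts (5).

Suppose now that $c$ is not the first evaluation point in $E$. Since $E$ is an interval, 3) shows that exactly one of $u,v$ lies in $E$. By 1) and 2), one of the following holds:

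- all earlier evaluation points in $E$ are smaller than $p-\sigma/2$, and $c>p-\sigma/2$;
- all earlier evaluation points in $E$ are larger than $p+\sigma/2$, and $c<p+\sigma/2$.

Once either event has occurred, neither can occur again. Neither can occur at all if $p\in\{a,b\}$, because $p$ is then evaluated at the start. ∎

**Theorem 1.** *For every $f\in\mathcal F$ and every $\varepsilon>0$,*

$$n_C\le 3n_{ref},\qquad n_B\le 4n_{ref}-1.$$

**Proof.** The split gaps form a tree in which each node has at most two children. Its internal nodes correspond to the branching points, so there are at most $2n-2$ of them. It therefore has at most $2n-1$ leaves, and

$$n_B\le 2+(2n-2)+(2n-1)=4n-1.$$

The gaps split during the first $n_C$ evaluations have height greater than $L$. Such a gap is not contained in a zone, so its interior contains a midpoint of $P$. The leaves have disjoint interiors, so at most $n$ of them are of this kind. Hence $n_C\le 2+(2n-2)+n=3n$. ∎

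Our extremal examples all have the following form.

**Remark 1.** Let $P\subset[0,1]$ be a finite set containing 0 and 1. Let $\tau$ be continuous, piecewise linear, and concave on each zone. If $\varepsilon\max|\tau'|$ is at most the smallest spacing of $P$, then $-d^2-\varepsilon\tau\in\mathcal F$. Indeed, $x^2-d^2$ is affine on each zone. At the midpoint of consecutive points $p<q$ its slope increases by $2(q-p)$, which compensates for any decrease in the slope of $-\varepsilon\tau$.

**Theorem 2.** *For every $n\ge1$ there are $f\in\mathcal F\cap C^\infty$ and $\varepsilon>0$ with*

$$n_{ref}=n,\qquad n_C=3n,\qquad n_B=4n-1.$$

*There is also such a pair for which $b$ is ε-optimal, $n_{ref}=n$ and $n_B\ge4n-2$.*

**Proof.** By scaling, take $[a,b]=[0,1]$. For $n=1$, the function $x^2-x$ with $\varepsilon<1/4$ proves both claims. Let $m=n-1\ge1$.

1) *The set $P$.* Choose $\theta_1>\dots>\theta_m$ close to $1/2$. Put $u_0=1$ and $t_0=0$, and for $1\le j\le m$ put

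$$v_j=\frac{(1-t_{j-1}^2)u_{j-1}}2,\qquad u_j=\frac{(1-\theta_j^2)v_j}2,\qquad t_j=\frac{1-\theta_j}{1+\theta_j},$$

$$q_j=(1-\theta_j)v_j=(1+t_j)u_j.$$

Let $P=\{0,q_m,\dots,q_1,1\}$. Since $(1+\theta_j)(1+t_{j-1})<2$, we have

$$(1+\theta_j)v_j<(1-t_{j-1})u_{j-1}.\tag{7}$$

The intervals $[(1-t_j)u_j,(1+\theta_j)v_j]$ are therefore disjoint and contained in $(0,1)$. It follows that $u_j$ and $v_j$ are interior to the zone of $q_j$, with $d(u_j)=t_ju_j$ and $d(v_j)=\theta_jv_j$.

For the function $-d^2$, the apex of $[0,u_{j-1}]$ is $v_j$, and the apex of $[0,v_j]$ is $u_j$. By Proposition 1.3 and (7), the $3n-2$ intervals

$$[0,u_j]\quad(0\le j\le m),\qquad [0,v_j],\ [v_j,u_{j-1}]\quad(1\le j\le m)\tag{8}$$

have positive height.

2) *The perturbation.* Let $\tau=0.1$ at the midpoints of $P$ and $\tau=2.1$ on $P\setminus\{q_m\}$. Let $\tau=1$ on an interval that lies in the interior of the zone of $q_m$ and contains $[u_m,v_m]$ in its own interior. Interpolate linearly elsewhere.

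Consider the limit in which all $\theta_j=1/2$. Then $q_1=1/4$, $q_{j+1}=q_j/6$, $u_j=3q_j/4$ and $v_j=2q_j$. For $j<m$ this gives $\tau(u_j)=0.9$ and $\tau(v_j)\le1.3$. The value at $q_j$ of the chord of $\tau$ over $[u_j,v_j]$ is then at most

$$\tfrac45(0.9)+\tfrac15(1.3)=0.98.$$

Fix the $\theta_j$ so close to $1/2$ that these values remain below $0.985$.

Let $f=-d^2-\varepsilon\tau$, with ε small. Then $f\in\mathcal F$ by Remark 1. On each zone other than that of $q_m$, its maximum is $-2.1\varepsilon+O(\varepsilon^2)$. Hence $f^*=f(q_m)=-\varepsilon$ and $L=0$. Since $f<L-d^2$, we have $n_{ref}\le n$.

3) *The value of $n_C$.* Let $\tilde v_j,\tilde u_j$ be obtained by the same succession of apexes for $f$. They tend to $v_j,u_j$ as $\varepsilon\to0$. For small ε, the intervals corresponding to (8) have height greater than $L$. Each is either $[0,1]$ or a child of another one. All of them are therefore split within the first $n_C$ evaluations, so $n_C\ge3n$. Theorem 1 now gives $n_{ref}=n$ and $n_C=3n$.

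4) *The value of $n_B$.* These splits create the gaps $G_j=[\tilde u_j,\tilde v_j]$. The parabola of $G_j$ is $-(x-q_j)^2$ minus ε times the chord of $\tau$. For small ε we thus have

$$h(G_j)>-0.99\varepsilon\quad(j<m),\qquad h(G_m)=-\varepsilon.$$

Outside the interior of $G_m$, we have $f+\varepsilon<f^*$. The algorithm therefore cannot stop before splitting $G_m$, and it splits the higher gaps $G_1,\dots,G_{m-1}$ first. Hence $n_B\ge3n+m=4n-1$, with equality by Theorem 1.

For the second claim, change $\tau(1)$ to $1.995$. Then $f(1)>f^*-\varepsilon$, while $f+\varepsilon<-0.99\varepsilon$ outside the interior of $G_m$. All $G_j$ with $j<m$ are still split, so $n_B\ge4n-2$.

5) *Smoothing.* With ε fixed, the counts follow from strict inequalities between heights, values of $f$, $f^*$ and $L-d^2$. These persist under small uniform perturbations of $f$ within $\mathcal F$. Extending $f+x^2$ convexly to the real line and mollifying it gives $C^\infty$ examples. ∎

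## 5. Efficiency on a Fixed Smooth Function

The functions of Theorem 2 depend on ε. We now fix the function. Assume that at least one gap is split, let $H$ be the height of the last such gap, and put $R=r_H$. Every split gap has height at least $H$, and $H\ge f^*$.

**Proposition 4.** *Every final gap $[s,t]$ satisfies*

$$t-s\ge\min(R(s),R(t)).\tag{9}$$

*Any two adjacent final gaps $[s,t]$ and $[t,w]$ satisfy*

$$t-s\ge R(t)\quad\text{or}\quad w-t\ge R(w).\tag{10}$$

**Proof.** If $[s,t]$ is a right child, (1) gives $t-s\ge R(t)$. Otherwise it is the left child of some $[s,v]$, and (1) gives $t-s\ge R(s)$ and $v-t\ge R(v)$. This proves (9), and it proves (10) unless $v\ne w$.

In that remaining case $[t,v]$ was split, so $v-t\ge R(t)+R(v)$. As in (6),

$$(t-s)^2-R(s)^2=(v-t)^2-R(v)^2\ge R(t)^2,$$

and (10) follows. ∎

**Theorem 3.** *Let $f\in\mathcal F\cap C^2$ satisfy $f''>-M$ at every global maximizer. For every $\eta>0$ there is a constant $C=C(f,M,\eta)$ such that*

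$$n_B\le(2+\eta)\,n_{ref}+C\qquad\text{for all }\varepsilon>0.$$

*The number 2 cannot be lowered.*

The hypothesis holds whenever $M$ strictly overestimates $\sup(-f'')$. The maximizers may be degenerate or infinitely many.

**Proof.** Put $\varphi=f^*-f$, so that $R\ge\sqrt\varphi$ and $r=\sqrt{\varphi+\varepsilon}$. For an interval $J$, let $N(J)$ be the number of evaluation points in $J$. Let $\nu(J)$ be the number of midpoints of $P$ in its interior. These midpoints cut $J$ into $\nu(J)+1$ *pieces* $[s,t]$, each satisfying $t-s\le r(s)+r(t)$.

We show that every $z\in[a,b]$ has a neighbourhood $U$ and a constant $C_z$, both independent of ε, such that for all small ε

$$N(J)\le(2+\eta)\nu(J)+C_z\qquad\text{for every interval }J\subset U.\tag{11}$$

By compactness, $[a,b]$ has a fixed finite partition into intervals contained in such neighbourhoods. Summing (11) proves the bound for small ε. For the other values of ε, $n_B$ is bounded because children are longer than $\sigma$.

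**Case 1:** $\varphi(z)>0$. Near $z$, the function $R$ has a positive lower bound independent of ε. By (9), $N(J)$ is bounded.

**Case 2:** $\varphi(z)=0$ and $\varphi'(z)\ne0$. Then $z$ is an end point, say $a$. For $x>a$ near $a$, we have $R(x)\ge\sqrt{\varphi(x)}>x-a$. By (10), $N(J)\le2$.

**Case 3:** $\varphi(z)=\varphi'(z)=0$ and $\varphi''(z)=2\kappa^2$ with $\kappa>0$. The hypothesis gives $\kappa<1$. Translate so that $z=0$. Choose $0<\kappa_1<\kappa<\kappa_2<1$ such that

$$Q_i=\frac{1+\kappa_i}{1-\kappa_i}\qquad\text{satisfy}\qquad \frac{2\log Q_2}{\log Q_1}\le2+\eta.$$

There are $\delta,K>0$, independent of ε, such that $R(x)\ge\kappa_1|x|$ and $r(x)\le\kappa_2|x|$ for $K\sigma\le|x|\le\delta$.

Let $J=[\alpha,\beta]\subset[K\sigma,\delta]$. Each piece $[s,t]$ has $t/s\le Q_2$, so $\beta/\alpha\le Q_2^{\nu(J)+1}$. Now take consecutive evaluation points $s<t<w$ in $J$. By (9), both $t/s$ and $w/t$ are at least $1+\kappa_1$. By (10), one of them is at least $1/(1-\kappa_1)$. Hence $w/s\ge Q_1$, and

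$$N(J)\le2+(2+\eta)(\nu(J)+1).$$

The negative side is symmetric, and $[-K\sigma,K\sigma]$ contains at most $2K+1$ evaluation points. This proves (11).

**Case 4:** $\varphi(z)=\varphi'(z)=\varphi''(z)=0$. Let $0<\gamma<1/4$, and choose a small $\delta$ with $|\varphi''|\le2\gamma^2$ within distance $2\delta$ of $z$. Let $U=[a,b]\cap[z-\delta,z+\delta]$.

We use the classical argument behind Glaeser's inequality [12]. For $x\in U$, the number $t=-\varphi'(x)/(2\gamma^2)$ satisfies $|t|\le|x-z|$. Thus $x+t$ lies between $z$ and $2x-z$, hence in $[a,b]$, and

$$0\le\varphi(x+t)\le\varphi(x)-\frac{\varphi'(x)^2}{4\gamma^2}.$$

Consequently $|r'|\le\gamma$ on $U$.

We claim that $H\ge f^*+(1-16\gamma^2)\varepsilon$ for small ε. This is clear if $H\ge L$. Otherwise all heights are below $L$ just before the last split. At that time some evaluation point lies within $4\sigma$ of $z$. This is obvious if $z$ is an end point. For interior $z$, if $[z,z+4\sigma]$ lay in a gap, Proposition 1 would give

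$$4\sigma\le r(z)+r(z+4\sigma)\le2\sigma+4\gamma\sigma,$$

which is false. Since $\varphi(x)\le\gamma^2(x-z)^2$ on $U$, we get $f_{opt}\ge f^*-16\gamma^2\varepsilon$ at that time, and (2) proves the claim. In particular $R\ge\xi r$, where $\xi=\sqrt{1-16\gamma^2}$.

As in [6,7], we compare the two counts through an integral, here $\int dx/r$. Since $|r'|\le\gamma$, its value over a piece is at most $2/(1-\gamma)$. By (9), its value over a final gap contained in $U$ is at least $\xi/(1+\gamma)$. Therefore

$$N(J)\le1+\frac{2(1+\gamma)}{\xi(1-\gamma)}\,(\nu(J)+1).$$

Taking $\gamma$ small proves (11).

Finally, let $f=0$ on $[0,1]$, and take ε slightly below $4^{-k-1}$. Then $n_{ref}=2^k+1$ and $n_B=2^{k+1}+1$, so the number 2 cannot be lowered. ∎

## 6. An Algorithm with Factor Three

Suppose that a starting point $x_0$ and its value are supplied, for example by a local search. The algorithm has no guarantee about the quality of $x_0$ and must solve (P) in every case. Put

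$$\rho(x)=\sqrt{\varepsilon+\max(f(x_0)-f(x),0)},\qquad x^\pm=x\pm\rho(x).$$

We call $[u,v]$ *covered* if $u^+\ge v^-$. If $[u,v]$ is not covered, then $z=u^++\sigma$ lies in $(u,v)$, and $[u,z]$ is covered whatever the value of $f(z)$.

The algorithm combines this safe step, in the spirit of [3,4], with the bisection of the uncovered segment used in [1,2]. The bisection point is shifted to the left:

$$c=\frac{u^++v^--\sigma}2\in(u,v),\qquad\text{so that}\qquad v^--c^+=(c^--u^+)+\sigma.\tag{12}$$

### Description of the Algorithm

**Step 1 (Initialization).**

- Evaluate $f$ at $a$ and $b$. If $[a,b]$ is covered, stop.
- Set $u\leftarrow a^++\sigma$, evaluate $f(u)$, and put $b$ on an empty stack.

**Step 2 (Descent).** Let $v$ be the top of the stack.

- If $[u,v]$ is covered, go to Step 3.
- Evaluate $f$ at the point $c$ of (12).
- If $[u,c]$ is not covered, push $c$ and repeat Step 2.
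- Otherwise, if $[c,v]$ is not covered, evaluate $f(c^++\sigma)$; we call this a *repair*. In either case go to Step 3.

**Step 3 (Advance).**

- Pop $v$. If $v=b$, stop.
- If a repair has just been made, set $u\leftarrow v$. Otherwise set $u\leftarrow v^++\sigma$ and evaluate $f(u)$.
- Go to Step 2.

On stopping, return the best of $x_0$ and the evaluation points.

**Theorem 4.** *This algorithm solves (P) for every $f\in\mathcal F$ and every $x_0$. If $x_0$ is ε-optimal, it makes at most $3n_{ref}+1$ evaluations, not counting the supplied value $f(x_0)$.*

**Proof.** By (12), consecutive stack entries $v<w$ satisfy $v^++\sigma<w^-$. Thus Step 3 places $u$ below $w^-$, where $w$ is the new top. A push also leaves $u<c^-$. Hence in Step 2

$$u<v^-\qquad\text{whenever }v\ne b.\tag{13}$$

The stack entries are more than $\sigma$ apart, and each advance increases $u$ by more than $\sigma$. The algorithm therefore terminates.

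If $[u,c]$ is covered, (12) gives $v^-\le c^++\sigma$, so a repair leaves both new gaps covered. At termination all gaps are therefore covered. Let $\lambda$ be the returned value plus ε. Then $\rho\le r_\lambda$ at all evaluation points, and Proposition 1 gives $f^*\le\lambda$. So the algorithm solves (P).

Now let $x_0$ be ε-optimal, and take $P$ satisfying (3) with $n=n_{ref}$. Apply (4) with $\lambda=\max(f(x_0),f(x))+\varepsilon$. If $q$ is a point of $P$ nearest to $x$, we obtain $x^-<q+\sigma/2$ and $x^+>q-\sigma/2$. Consequently, for $1\le k\le n$,

$$x^-\ge p_{k-1}+\sigma/2\quad\Longrightarrow\quad x^++\sigma>p_k+\sigma/2.\tag{14}$$

Divide the run after Step 1 into *rounds*, each ending with one execution of Step 3. We claim that if round $k$ takes place, then $k\le n$ and the round starts with $u\ge p_{k-1}+\sigma/2$. This holds for $k=1$. Assume it for $k$.

**Case 1:** round $k$ has a repair. Then $c^+<v^-$, so (12) gives $c^->u^+-\sigma\ge u$. By (14),

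$$v\ge v^-+\sigma>c^++\sigma>p_k+\sigma/2.$$

**Case 2:** round $k$ has no repair and pops $v\ne b$. By (13) and (14), $v^++\sigma>p_k+\sigma/2$.

In both cases a point of $[a,b]$ exceeds $p_k$, so $k\le n-1$. The next value of $u$, if there is one, satisfies the required inequality. This proves the claim, and it also shows that round $n$ cannot have a repair.

Step 1 costs at most three evaluations. Charge each pushed point to the round that pops it. A round other than the last is then charged for the popped point, at most one unpushed point $c$, and one evaluation for the repair or the advance. The last round is charged for at most one unpushed point and a possible repair.

If there are $n$ rounds, the total is at most $3+3(n-1)+1=3n+1$. If there are fewer, it is at most $3+3(n-2)+2$. ∎

## 7. Lower Bound for Deterministic Algorithms

**Theorem 5.** *Let $A$ be a deterministic algorithm that receives ε, $x_0$ and $f(x_0)$. Suppose that, for every $f\in\mathcal F$, it stops and returns an ε-optimal point among those whose values it knows. Then for every $N\ge2$ there are $\varepsilon>0$ and $f\in\mathcal F$ such that $x_0=a$ is ε-optimal, $n_{ref}\le N+7$, and $A$ makes at least $3N-1$ evaluations.*

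*In particular, no bound $Kn_{ref}+C$ with $K<3$ holds for $A$, even over inputs with an ε-optimal starting point.*

**Proof.** Take $[a,b]=[0,1]$, and put $\delta_i=4^{i-4N-2}$ for $0\le i\le3N$. Let ε be sufficiently small in terms of $N$ alone, with $\omega=\sqrt{2\varepsilon}\le\delta_0$. We answer the queries of $A$ by values of a function $F=-d^2-\varepsilon\tau$, constructed during the run.

1) *The answers.* We call the intervals between consecutive points of $P$ *cells*. One cell is *active*. The others are *frozen*, and $F$ is already defined on them. Initially $P=\{0,1\}$, the cell $[0,1]$ is active, and $F(0)=-2\varepsilon$. Let $c$ be the $i$-th query.

- If $c$ lies in a frozen cell, answer $F(c)$.
- Otherwise, if $c$ is within $\delta_i$ of an end $p$ of the active cell, answer $-(c-p)^2-2\varepsilon$. We call this a *near query* at $p$.
- Otherwise freeze a new cell containing $c$, as follows, and answer $F(c)$.

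Suppose that the new cell is the $k$-th to be frozen. Let $p$ be the end of the active cell nearest to $c$; by symmetry, say it is the left end. For $0<D\le1/2$, define $s$ and $s'$ by

$$\frac1s=\frac2D+\frac1{2k},\qquad \frac1{s'}=\frac2D-\frac1{2k+1}.\tag{15}$$

Then

$$\frac{4D}9\le s<\frac D2<s'\le\frac{6D}{11},\qquad s+s'<D.\tag{16}$$

The last inequality follows from

$$\frac{D-s-s'}{ss'}=\frac{1-D}{2k(2k+1)}.$$

Since $c-p\le1/2$, continuity gives a value of $D$ with $2D-s'=c-p$. Add $q=p+2D$ to $P$ and freeze $[p,q]$. The remainder of the active cell stays active. We call $p+s$ and $q-s'=c$ the *markers* of the new cell.

Put $\tau=0$ at the midpoint of this cell. Starting from each end, put $\tau=2$ up to distance ω, or up to the farthest near query in the cell at that end if it is farther. Interpolate linearly from there to the midpoint.

These rules are consistent. By (16), $16D/11\le c-p\le3D/2$. The new cell thus occupies at most $11/16$ of the active cell. Up to the $N$-th freezing, the active cell therefore has length at least $4^{-N}=16\delta_{3N}$, so the near queries at its other end remain in it. Moreover,

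$$s\ge\tfrac8{27}(c-p)>\delta_{i-1}\ge\omega.$$

Hence the earlier near queries at $p$ lie before the first marker, and both intervals on which $\tau=2$ stop short of the markers.

End this phase when $N$ cells have been frozen, when $3N$ queries have been made, or when $A$ stops. Define $\tau$ on the last active cell by the same rule. Give this cell two markers, at one eighth of its length from each end. No query so far lies between them. Answer all later queries by $F$.

The spacings of $P$ are bounded below, and the slopes of $\tau$ are bounded, in terms of $N$. Thus $F\in\mathcal F$ by Remark 1. At each point either $\tau=2$ or $d\ge\omega$, so $F\le-2\varepsilon$.

2) *Intervals that must be sampled.* We define two kinds of *slots*. They have disjoint interiors, and we show that each has height greater than $-\varepsilon$.

The interval between the two markers of a cell is a slot. For the function $-d^2$, its height is positive by Proposition 1.3, because the distances from the markers to their respective ends add up to less than half the cell length. By compactness, this height has a positive lower bound depending only on $N$. Since $F\ge-d^2-2\varepsilon$, the claim follows for small ε.

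Next let $q$ be the common end of the $j$-th and $k$-th frozen cells, where $j<k$, and let their half-lengths be $D'$ and $D$. Let $I_q$ be the interval between the two markers adjacent to $q$. These lie at distances $s'$ and $s$ from $q$, given by (15) for $(j,D')$ and $(k,D)$ respectively. If a near query was made at $q$, it lies in the interior of $I_q$. If none was made, we declare $I_q$ a slot. In that case the chord of $\tau$ over $I_q$ has at $q$ the value

$$\frac{2s(1-s'/D')+2s'(1-s/D)}{s+s'}+O(\omega)
=1-\frac{ss'}{s+s'}\Big(\frac1{2j+1}-\frac1{2k}\Big)+O(\omega).$$

The implied constant and a positive lower bound for the subtracted term depend only on $N$. The value is therefore below 1 for small ε. The parabola of $I_q$ then exceeds $-\varepsilon$ at $q$, as claimed.

We now use the usual indistinguishability argument, as in [8]. Replacing $F$ on a slot $S$ by its parabola $\Phi_S$ gives a function in $\mathcal F$ with maximum greater than $-\varepsilon$. If $A$ never queried the interior of $S$, it would run identically on this function and return a value at most $-2\varepsilon$, which is incorrect. Hence $A$, run on $F$, queries the interior of every slot.

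3) *The number of queries.* Let $T$ be the first time at which all slots have been queried in their interiors, and let $S$ be the slot reached at time $T$. The slot of the last cell is not queried during the first phase, so $T$ comes after that phase. If the phase lasted $3N$ queries, then $T>3N$.

Otherwise $N$ cells were frozen, and the first $T$ queries include the following distinct points:

- the $N$ markers that caused the freezings;
- an interior point of each of the $N+1$ slots of the first kind;
- an interior point of each of the intervals $I_q$, of which there are at least $N-2$.

Thus $T\ge3N-1$ in both cases.

4) *The final function.* Let $f=F+t(\Phi_S-F)$ on $S$ and $f=F$ elsewhere. By continuity, choose $t\in(0,1)$ so that $f^*=-\varepsilon$. Then $f\in\mathcal F$, $f(0)=f^*-\varepsilon$ and $L=0$. The algorithm makes the same first $T$ queries on $f$ as on $F$.

Cut $[0,1]$ at the midpoints of $P$, at the ends of $S$, and at the remaining break points of $F$ inside $S$, of which there are at most two. Together with 0 and 1, this gives at most $N+7$ points. A resulting interval outside $S$ lies in a zone and satisfies $f\le-d^2$, so its height is at most 0. On a resulting interval inside $S$, $f$ equals its own parabola, so the height is at most $f^*$. By Proposition 1.3 these points give a cover, and $n_{ref}\le N+7$. ∎

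**Remark 2.** Theorem 5 also applies to algorithms that ignore $x_0$. Its functions belong to $\mathcal F$ but are not smooth.

## 8. A Numerical Example

The failure of $n_C\le2n_{ref}+1$ can be checked by hand. Take $M=2$, $\varepsilon=10^{-2}$ and

$$f(x)=-\operatorname{dist}(x,\{0,5,8\})^2,\qquad x\in[0,8].$$

The points $5/2$ and $13/2$ give a cover and no single point does, so $n_{ref}=2$. After evaluating $f$ at 0 and 8, the algorithm proceeds as in **Table 1**, up to the order of the two tied steps.

**Table 1. The run of the modified Piyavskii algorithm.**

| Evaluation | Gap split | Height | Apex | Value of $f$ |
|---|---|---|---|---|
| 3 | $[0,8]$ | $16$ | $4$ | $-1$ |
| 4 | $[0,4]$ | $225/64$ | $15/8$ | $-225/64$ |
| 5 | $[4,8]$ | $225/64$ | $49/8$ | $-81/64$ |
| 6 | $[49/8,8]$ | $9/25$ | $37/5$ | $-9/25$ |

Thus $n_C=6>2n_{ref}+1$. The example also locates the gap in the induction used for Proposition 4 of [11]: the reference points lying in a subinterval need not cover that subinterval. Here $[4,8]$ contains one reference point but receives four evaluations.
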